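\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Walkback Auto-Encoders as Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising auto-encoder defines a generative Markov chain, and walkback
training teaches it to undo the excursions of that same chain. Earlier work
showed that the data distribution is stationary if such training converges. It
left open whether training converges, what it converges to, and why it should
help. We answer these questions for walks that continue with probability $p$.
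For arbitrary data and any corruption with overlapping outputs, repeated
retraining converges from every initialization. In the limit, one step of the
learned chain equals $N$ steps of the ordinary denoising chain, where $N$ is the
size of a Galton--Watson tree. The customary choice $p=1/2$ is the critical
point of this tree. Below it, the spectral gap $\gamma$ improves by a bounded
factor. At it, the gap becomes exactly $\sqrt\gamma$. Above it, the chain mixes
in a bounded number of steps, whatever the data. For imperfect denoisers that
underestimate their target by at most a constant factor, we find the sharp walk
length beyond which a small loss excludes spurious modes, with no dependence on
dimension or mixing time. Long walks have a price: factorized denoisers are
consistent in the limit of small noise if and only if $p\le1/2$.
\end{abstract}

\section{Introduction}

A denoising auto-encoder (DAE) learns to recover an example $X$ from a corrupted
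version $\tX$. For small Gaussian noise, \citet{vincent} and \citet{alain14}
related this task to estimating the score of the data. \citet{bengio} then
removed the restrictions on the noise and on the type of data, by showing that
one can sample from a DAE by alternating corruption and reconstruction. With
local noise the reconstruction problem is simple, but the chain moves slowly,
and small errors can accumulate into spurious modes. Perturbation bounds for its
stationary distribution \citep{schweitzer,gsn} deteriorate as mixing slows down.
Score matching suffers from a related obstruction \citep{koehler}.

The remedy proposed by \citet{bengio} was \emph{walkback}. One runs the current
chain from a training example and asks the denoiser to recover that example from
each point visited. The model thus helps to create its own training
distribution, as in interactive imitation learning \citep{ross}, whereas a
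diffusion model learns to invert a prescribed process \citep{sohl}. Walkback
clearly improved the samples. In the likelihood estimates of \citet{ozair} it
helped more than a multi-modal reconstruction distribution did.

The theory of this feedback loop has remained conditional. \citet{bengio} and
\citet{gsn} argue that the data distribution is stationary \emph{provided that}
training converges. \citet{bachman} treat the walk as a corruption process in
its own right, and \citet{goyal} give a conditional consistency statement for an
annealed variant. None of these works identifies the limit.
\citet[Section~3.2]{gsn} point out that no convergence guarantee is available.
They also predict that walkback should mix faster, should be trapped less often
by bad modes, and should need more capacity. They describe the continuation
probability $p=1/2$ as a convenient choice.

Here we solve the training dynamics for denoisers of unrestricted capacity and
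prove sharp forms of all three predictions. The idea is that, at a fixed point,
each reconstruction must undo one corruption together with a random number of
earlier reconstructions. Each of those does the same, so the recursion unfolds
into a branching process whose mean offspring number is the mean walk length
$m=p/(1-p)$. The table summarizes the three resulting regimes, with $\gamma$ the
spectral gap of the ordinary DAE chain.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $p<1/2$ & $p=1/2$ & $p>1/2$\\
\hline
distance to the limit after $n$ rounds & $O(m^{n/2})$ & $\le 2/\sqrt n$ & $O(nm^{-n})$\\
spectral gap of the limit & $\le\gamma/(1-m)$ & $\sqrt\gamma$ & $\ge1-1/m$\\
the limiting denoiser is local & yes & yes & no\\
bias of a factorized model at noise $\eta$ & $O(\eta)$ & $O(\sqrt\eta)$ & need not vanish\\
\hline
\end{tabular}
\end{center}

The same mechanism acts on spurious modes. Suppose that the denoiser never
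underestimates its training target by more than a factor $\Lambda>1$. If
$m>\Lambda$, the error of the stationary distribution is at most a constant
times the square root of the excess loss, and the constant depends only on
$\Lambda/m$. If $m<\Lambda$, and in particular without walkback, the error can
be arbitrarily close to one at arbitrarily small excess loss.

\begin{algorithm}[ht]
\caption{{\sc Walkback retraining} \citep{bengio,gsn} {\sl takes a data
distribution $P$, a corruption $C$, a law $w$ for the walk length, and any
initial denoiser $Q_0$.}}
\label{alg}
\begin{algorithmic}
\FOR{$n=0,1,2,\dots$}
\STATE $\bullet$ draw $X_0\sim P$ and, independently, $\xi\sim w$
\STATE $\bullet$ alternate $\tX_k\sim C(X_k,\cdot)$ and
$X_{k+1}\sim Q_n(\tX_k,\cdot)$ until $\tX_\xi$ is obtained
\STATE $\bullet$ let $Q_{n+1}$ minimize the expected negative log-likelihood of
$X_0$ given $\tX_\xi$
\ENDFOR
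\end{algorithmic}
\end{algorithm}

\section{Solving Walkback Training}

\subsection{Definition and Training}

Let $P$ be the data distribution on $\cX$ and let $C$ be a Markov kernel from
$\cX$ to $\cY$, both spaces being standard Borel. Kernels are composed from left
to right, and inequalities between them are meant row by row. We write
$\rho\otimes A$ for the joint law of an input drawn from $\rho$ and the output
of $A$, and we freely exchange the two coordinates of a joint law.

We assume throughout that $C(x,\cdot)\ll PC$ for every $x$, as is the case when
$C$ has a positive density. A \emph{denoiser} is a Markov kernel $Q$ from $\cY$
to $\cX$, defined up to $PC$-null sets. Let $R$ be the true conditional law of
$X$ given $\tX$ under $P\otimes C$. Then $S=CR$ is the ideal DAE chain, and it
is reversible with respect to $P$. Let $\Pi$ be the kernel whose rows all equal
$P$. Some results use the \emph{overlap condition}
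\begin{equation}\tag{O}\label{O}
 C(x,\cdot)\ge c\,\nu\quad\text{for all }x,
 \quad\text{for some }c>0\text{ and some probability measure }\nu.
\end{equation}
It holds for salt-and-pepper noise on binary vectors and for Gaussian noise on a
bounded set. The constant $c$ may be exponentially small in the dimension.

For a signed measure $\sigma$ of total mass zero, let
$\|\sigma\|=\sup_E|\sigma(E)|$. For Markov kernels, let
\[
 \|A-B\|_\rho=\int\|A(z,\cdot)-B(z,\cdot)\|\,\rho(dz),\qquad
 \Delta(A)=\sup_{z,z'}\|A(z,\cdot)-A(z',\cdot)\|.
\]
The first quantity equals $\|\rho\otimes A-\rho\otimes B\|$. The second is
Dobrushin's coefficient, which is convex and submultiplicative and satisfies
$\|\sigma A\|\le\Delta(A)\|\sigma\|$. If all rows of $A$ dominate one measure of
mass $\theta$, then $\Delta(A)\le1-\theta$. A chain with $\Delta<1$ has a unique
stationary distribution.

The walk length $\xi$ has law $(w_k)_{k\ge0}$ with $w_0>0$, generating function
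$g(z)=\sum_kw_kz^k$ and finite mean $m$. The algorithm of \citet{bengio}
continues with probability $p$ and trains on every corrupted point of the walk.
A point preceded by $k$ reconstructions occurs with probability $p^k$, so this
is the \emph{geometric} case
\[
 w_k=(1-p)p^k,\qquad g(z)=\frac{1-p}{1-pz},\qquad m=\frac p{1-p}.
\]
Ordinary denoising corresponds to $p=0$.

With a denoiser $Q$ we associate
\[
 T=CQ,\qquad K=g(T),\qquad \mu=PK,
\]
and we write $T_n,K_n,\mu_n$ when the denoiser is $Q_n$. Here $T$ is the
generative chain. Under \eqref{O} it has a unique stationary distribution,
denoted by $\pi$. The training pair $(X_0,\tX_\xi)$ has law $P\otimes KC$. Its
second marginal $\mu C$ dominates $w_0PC$ and is therefore equivalent to $PC$.
Let $\Phi(Q)$ be the conditional law of $X_0$ given $\tX_\xi$. Algorithm~\ref{alg}
is the iteration $Q_{n+1}=\Phi(Q_n)$, and by construction
\begin{equation}\label{back}
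 \mu\,C\,\Phi(Q)=P.
\end{equation}
The \emph{excess loss} of $Q'$ on the pairs generated by $Q$ is
\[
 \mathcal E(Q'\mid Q)=\int\KL\big(\Phi(Q)(y,\cdot)\,\|\,Q'(y,\cdot)\big)\,\mu C(dy).
\]
By Pinsker's inequality, $\mathcal E(Q'\mid Q)\le2\delta^2$ implies
$\|Q'-\Phi(Q)\|_{\mu C}\le\delta$.

\begin{lemma}\label{basic}
(a) Let $V$ be a Markov kernel with $PV=P$ and time reversal $V^*$. Under
$P\otimes VC$, the conditional law of $X$ given $\tX$ is $RV^*$. For any
denoisers $Q$ and $Q'$,
\[
 \|Q'-RV^*\|_{PC}\le\|\mu-P\|+\|Q'-\Phi(Q)\|_{\mu C}+\|K-V\|_P.
\]
(b) Under \eqref{O}, $C\Phi(Q)\ge c^2\Pi$ for every $Q$. Likewise $S\ge c^2\Pi$.
\end{lemma}
\begin{proof}
(a) The first claim follows by reversing the two steps of $VC$. For the second,
apply the triangle inequality along the joint laws
\[
 PC\otimes Q',\qquad \mu C\otimes Q',\qquad
 \mu C\otimes\Phi(Q)=P\otimes KC,\qquad P\otimes VC=PC\otimes RV^*.
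\]
(b) Every row of $KC$ dominates $c\nu$. With $f=d\nu/d(\mu C)$, disintegration
gives $\Phi(Q)(y,\cdot)\ge cf(y)P$ for almost every $y$. Every row of $C\Phi(Q)$
therefore dominates $c\nu\Phi(Q)\ge c^2(\int f^2\,d\mu C)P\ge c^2P$. Taking
$w_0=1$ gives the claim for $S$.
\end{proof}

\subsection{Sampling}

Consider a Galton--Watson tree with offspring law $w$, whose root forms
generation $0$. Let $N\in\{1,2,\dots,\infty\}$ be its number of vertices. We use
the following standard facts \citep[Chapter~I]{athreya}. The probability $q_n$
that generation $n$ is empty satisfies $q_0=0$ and $q_{n+1}=g(q_n)$. It
increases to $q=\Pr(N<\infty)$, the least fixed point of $g$ in $[0,1]$, and
$q=1$ if and only if $m\le1$. For geometric walks with $m>1$ we have $q=1/m$.
With the convention $S^\infty=\Pi$, define
\begin{equation}\label{star}
 Q_*=\E\big[RS^{N-1}\big],\qquad T_*=CQ_*=\E\big[S^N\big].
\end{equation}

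\begin{theorem}\label{fixed}
For every walk-length law, $Q_*$ is a fixed point of walkback training. Under
\eqref{O} it is the only one.
\end{theorem}
\begin{proof}
The variable $N-1$ is a sum of $\xi$ independent copies of $N$, and
$S^aS^b=S^{a+b}$ also holds for infinite exponents. Hence
$K_*=g(T_*)=\E[S^{N-1}]$. This kernel is reversible with respect to $P$, so
Lemma~\ref{basic}(a) gives $\Phi(Q_*)=RK_*=Q_*$.

Now assume \eqref{O} and let $Q=\Phi(Q)$. By Lemma~\ref{basic}(b),
$KT\ge c^2\Pi$, so $KT$ has a unique stationary distribution. Both $\pi$ and, by
\eqref{back}, $P$ are stationary for $KT$. Thus $PT=P$, and Lemma~\ref{basic}(a)
yields
\[
 Q=R\,g(T^*),\qquad T=S\,g(T^*).
\]
Let $|\cdot|$ be the operator norm on the mean-zero functions in $L^2(P)$, and
put $s=|S|\le1-c^2$. Both $|T|$ and $|T_*|$ satisfy $t\le sg(t)$, and hence so
does their maximum, which we call $t$. The convex function $z\mapsto sg(z)-z$ is
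nonnegative at $t\le1$ and negative at $1$. Therefore $sg'(t)<1$. Telescoping
each power in $g$ gives $|T-T_*|\le sg'(t)\,|T-T_*|$. So $T=T_*$ on $L^2(P)$,
and consequently $Q=Q_*$.
\end{proof}

Some condition is needed for uniqueness: without noise and with $m>1$, the
identity is a second fixed point unless $P$ is a point mass.

Formula \eqref{star} determines the speed of the sampler. Let $\gamma$ and
$\gamma_*$ be the spectral gaps of $S$ and $T_*$ on $L^2(P)$, and let
$\tau(A)=\inf\{k\ge1:\Delta(A^k)\le1/2\}$ be the mixing time of a chain $A$.

\begin{corollary}\label{phase}
For geometric walks with $0<p<1$,
\[
 \gamma_*=\frac{2p-1+\sqrt{(2p-1)^2+4p(1-p)\gamma}}{2p}.
\]
If $p<1/2$, then $\gamma\le\gamma_*\le\gamma/(1-m)$. If $p=1/2$, then
\[
 I-T_*=(I-S)^{1/2},\qquad\gamma_*=\sqrt\gamma,\qquad\tau(T_*)\le4\sqrt{\tau(S)}.
\]
If $p>1/2$, then $\|T_*^{\,t}(x,\cdot)-P\|\le m^{-t}$ for all $x$ and $t$.
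\end{corollary}
\begin{proof}
Since $R$ is the adjoint of $C$, the spectrum of $S=CR$ lies in $[0,1]$. On
mean-zero functions, $T_*=F(S)$ with $F(s)=\E[s^N;N<\infty]$. The branching
property gives $F=sg(F)$, and so
\[
 F(s)=\frac{1-\sqrt{1-4p(1-p)s}}{2p}.
\]
As $F$ is increasing, $\gamma_*=1-F(1-\gamma)$. For $p<1/2$, use $F(s)\le s$,
convexity, $F(1)=1$ and $F'(1)=1/(1-m)$. For $p>1/2$, use $T_*\ge(1-1/m)\Pi$.

For $p=1/2$ we have $F(s)=1-\sqrt{1-s}$. Expanding
$(1-F(s))/(1-s)=(1-s)^{-1/2}$ gives
\begin{equation}\label{tail}
 \frac1{2\sqrt{k+1}}\le\Pr(N>k)=\binom{2k}k4^{-k}\le\frac1{\sqrt{k+1}}.
\end{equation}
If $\tau=\tau(S)$ is finite, then
$\Delta(T_*)\le\E\Delta(S^N)\le1-\frac12\Pr(N\ge\tau)\le1-1/(4\sqrt\tau)$. Hence
$\tau(T_*)\le\lceil4\sqrt\tau\log2\rceil\le4\sqrt\tau$.
\end{proof}

Running a chain for a random number of steps is the discrete form of Bochner's
subordination, and $I-(I-S)^{1/2}$ is a classical example
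\citep{dungey,bendikov}. What is new here is that a denoiser trained on walks of
mean length one learns this operator, although $\E N=\infty$.

\subsection{Convergence}

An untrained chain need not preserve $P$, and it may leave the support of the
data. The Bayes normalization in $\Phi$ then depends on $Q$, and the iterates
are no longer functions of $S$. Training converges nonetheless. For long walks
the reason is the following lemma, which combines Doeblin's splitting of a
kernel \citep[see][]{nummelin} with the memorylessness of the walk.

\begin{lemma}\label{regen}
Let the walk be geometric, let $T\ge\kappa\Pi$, and put
$\theta=m\kappa/(1+m\kappa)$. Then
\[
 \Phi(Q)(y,\cdot)\ge\theta P\ \text{ for a.e.\ }y,\qquad
 \Delta(K)\le1-\theta,\qquad
 \|\mu-P\|\le m(1-\theta)\|PT-P\|.
\]
\end{lemma}
\begin{proof}
Write $T=T^\circ+\kappa\Pi$, and expand $T^k$ according to the first factor
$\kappa\Pi$. Since $(T^\circ)^i\Pi=(1-\kappa)^i\Pi$ and $w_{i+j+1}=p^{i+1}w_j$,
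\[
 K\ge\sum_{i,j\ge0}w_{i+j+1}\,\kappa(1-\kappa)^i\,\Pi T^j
  =\frac{p\kappa}{1-p+p\kappa}\,\Pi K=\theta\,\Pi K.
\]
Thus every row of $K$ dominates $\theta\mu$, which bounds $\Delta(K)$. It also
shows that $P\otimes KC$ dominates $\theta$ times the product of its own
marginals $P$ and $\mu C$. Disintegration gives the first claim.

For Markov kernels $A$ and $B$, the resolvent identity for
$g(A)=(1-p)(I-pA)^{-1}$ reads
\begin{equation}\label{res}
 g(A)-g(B)=m\,g(B)(A-B)g(A).
\end{equation}
With $A=T$ and $B=I$ it gives $\mu-P=m(PT-P)K$, and the last claim follows.
\end{proof}

\begin{theorem}\label{conv}
Let $Q_0$ be any denoiser and let $Q_{n+1}=\Phi(Q_n)$.

(a) If $m\le1$, then for every walk-length law and all $n\ge1$,
\[
 \|Q_n-Q_*\|_{PC}\le\sqrt{\tfrac12\log(1/q_n)}+1-q_n\longrightarrow0.
\]
The bound is $O(m^{n/2})$ if $m<1$. It is at most $2/\sqrt n$ for geometric walks
with $p=1/2$.

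(b) If the walk is geometric with $m>1$ and \eqref{O} holds, then for all $n\ge0$,
\[
 \|Q_{n+1}-Q_*\|_{PC}\le\frac{1+2mn}{c^4\,m^n},\qquad
 \Delta(T_{n+1})\le\frac1m+\frac1{c^2\,m^n}.
\]
\end{theorem}
\begin{proof}
(a) For $n\ge1$, let $A_n$ be the conditional expectation of $RS^{N-1}$ given
that generation $n$ is empty. Given that generation $n+1$ is empty, the root has
$k$ children with probability $v_k=w_kq_n^k/q_{n+1}$. Their subtrees are
independent, each conditioned to have an empty generation $n$. Hence
\[
 A_{n+1}=RV_n,\qquad V_n=\sum_kv_k(CA_n)^k.
\]
For $n=0$ this means $v_0=1$ and $V_0=I$. The kernels $CA_n$ and $V_n$ are
reversible with respect to $P$. We show by induction that
\[
 D_n:=\int\KL\big(A_n(y,\cdot)\,\|\,Q_n(y,\cdot)\big)\,PC(dy)\le\log(1/q_n).
\]

Compare two laws of the walk $(\xi,X_0,\tX_0,\dots,X_\xi,\tX_\xi)$ started from
$P$. The first uses length law $v$ and denoiser $A_n$. The second uses $w$ and
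$Q_n$. Under the first, every $\tX_j$ has law $PC$. By the chain rule, the
relative entropy of the first with respect to the second is
\[
 \sum_kv_k\Big(\log\frac{v_k}{w_k}+kD_n\Big)
 =\log\frac1{q_{n+1}}+\sum_{k\ge1}kv_k\,(D_n+\log q_n)\le\log\frac1{q_{n+1}}.
\]
When $n=0$, only $k=0$ occurs and no induction hypothesis is needed. Now retain
only the pair $(X_0,\tX_\xi)$. By Lemma~\ref{basic}(a), its two laws are
$PC\otimes A_{n+1}$ and $\mu_nC\otimes Q_{n+1}$. Their relative entropy is
$\KL(PC\|\mu_nC)+D_{n+1}$, so data processing completes the induction.

Pinsker's inequality bounds $\|Q_n-A_n\|_{PC}$, and $Q_*\ge q_nA_n$ gives
$\|A_n-Q_*\|_{PC}\le1-q_n$. Finally, $1-q_n\le m^n$, and $q_n=n/(n+1)$ when
$p=1/2$.

(b) Put $\kappa_1=c^2$ and $\kappa_{n+1}=m\kappa_n/(1+m\kappa_n)$. By
Lemmas~\ref{basic}(b) and~\ref{regen}, $T_n\ge\kappa_n\Pi$ for all $n\ge1$.
Since $1/\kappa_{n+1}=1+1/(m\kappa_n)$, we have
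$1/\kappa_{n+1}\le(1-1/m)^{-1}+c^{-2}m^{-n}$. Thus
$\kappa_{n+1}\ge1-1/m-c^{-2}m^{-n}$, which proves the second bound.

Define
\[
 t_n=1-\kappa_{n+1}=\frac{\kappa_{n+1}}{m\kappa_n},\qquad
 a_n=\|Q_n-Q_*\|_{PC},\qquad b_n=\|PT_n-P\|.
\]
By Lemma~\ref{regen}, $\Delta(K_n)$ and $\Delta(T_{n+1})$ are at most $t_n$, and
$\|\mu_n-P\|\le mt_nb_n$. Using \eqref{back},
\[
 b_{n+1}=\|(P-\mu_n)T_{n+1}\|\le mt_n^2b_n.
\]
Write $K_*=K^\circ+(1-1/m)\Pi$, where $K^\circ\ge0$ is the contribution of the
finite trees, so that $PK^\circ=P/m$. By \eqref{res},
$K_n-K_*=mK_*(T_n-T_*)K_n$. We have $\|T_n-T_*\|_P\le a_n$, and every row of
$\Pi(T_n-T_*)$ equals $PT_n-P$. Therefore
$\|K_n-K_*\|_P\le t_n(a_n+mb_n)$, and Lemma~\ref{basic}(a) gives
\[
 a_{n+1}\le t_n(a_n+2mb_n).
\]
Let $u_n=t_1\cdots t_{n-1}=m^{1-n}\kappa_n/\kappa_1\le c^{-2}m^{1-n}$. Then
$b_n\le m^{n-1}u_n^2\le c^{-2}u_n$, and hence
$a_{n+1}/u_{n+1}\le a_n/u_n+2mc^{-2}$. Summing and using $a_1\le u_1=1$ proves
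the first bound.
\end{proof}

Under \eqref{O}, then, \emph{walkback converges for every $p\in[0,1)$ and from
every initialization}. For $p\le1/2$ the rate does not depend on the data or the
noise. For $p>1/2$ they enter the number of rounds only through $\log(1/c)$. The
use of relative entropy in part (a) is in the spirit of the analysis of
iterative proportional fitting by \citet{csiszar}.

The branching structure persists when each round is solved only approximately,
as it would be from finite samples. Let $N_n$ be the number of vertices in
generations $0,\dots,n-1$.

\begin{proposition}\label{inexact}
Take any walk-length law and put $M=\max(1,m)$. Suppose that $Q_1$ has excess
loss at most $2\delta^2$ for ordinary denoising, and that
$\mathcal E(Q_{n+1}\mid Q_n)\le2\delta^2$ for all $n\ge1$. Then
\[
 \big\|Q_n-\E[RS^{N_n-1}]\big\|_{PC}\le n^2M^{n-1}\delta.
\]
\end{proposition}
\begin{proof}
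Let $e_0=0$ and $e_n=\|\mu_n-P\|$. By \eqref{back},
$\|PT_{n+1}-P\|\le e_n+\delta$. Telescoping the powers of $T_{n+1}$ gives
$e_{n+1}\le m(e_n+\delta)$, and hence $e_n+\delta\le(n+1)M^n\delta$.

Let $a_n$ be the distance to be bounded, so that $a_1\le\delta$, and put
$U=\E[S^{N_n}]$. This kernel is reversible with respect to $P$, and
$Rg(U)=\E[RS^{N_{n+1}-1}]$. From
$T_n^k-U^k=\sum_{i<k}U^i(T_n-U)T_n^{k-1-i}$ we obtain $\|K_n-g(U)\|_P\le ma_n$.
By Lemma~\ref{basic}(a), $a_{n+1}\le Ma_n+(n+1)M^n\delta$. The claim follows by
induction.
\end{proof}

Since $\E N_n=1+m+\dots+m^{n-1}$, a supercritical learner compresses
exponentially many steps of the original chain into one. Its errors are
amplified at no more than the same exponential rate.

\subsection{Locality of the Reconstruction}

Local corruption is attractive because it makes the reconstruction distribution
simpler than the data distribution. The limit of walkback stays local up to and
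including the critical point, and no further.

\begin{proposition}\label{local}
(a) Let $P$ have a finite second moment on $\mathbb R^d$, let $C$ add Gaussian
noise of covariance $\sigma^2I$, and let the walk be geometric with $p\le1/2$.
The training pairs generated by $Q_*$ satisfy
$\Pr(|X-\tX|>r\sigma\sqrt d)\le4/r$ for all $r>0$.

(b) For any $P$, $C$ and $w$ with $m>1$, almost every $y$, and every
distribution $H$ on $\cX$,
\[
 \KL\big(Q_*(y,\cdot)\,\|\,H\big)\ge(1-q)\,\KL(P\|H)-\log2.
\]
\end{proposition}
\begin{proof}
(a) Let $(Z_k)$ be a stationary chain with kernel $S$, independent of $N$. The
training pair consists of $Z_0$ and a corruption of $Z_{N-1}$. Both $Z_0$ and
$Z_1$ are at mean squared distance $\sigma^2d$ from the corrupted point between
them, so $\E|Z_0-Z_1|^2\le4\sigma^2d$. As in \citet{ball}, the spectral theorem
and the inequality $1-s^k\le k(1-s)$ give $\E|Z_0-Z_k|^2\le4k\sigma^2d$. Hence
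$\E[|X-\tX|^2\mid N]\le4N\sigma^2d$. The variable $N$ is stochastically
increasing in $p$, so \eqref{tail} gives $\Pr(N>u)\le u^{-1/2}$. By Markov's
inequality, the probability in question is at most
\[
 \E\min(1,4N/r^2)\le\frac4{r^2}\int_0^{r^2/4}u^{-1/2}\,du=\frac4r.
\]
(b) Write $Q_*(y,\cdot)=(1-q)P+q\rho$. The quantity
$(1-q)\KL(P\|H)+q\KL(\rho\|H)$ equals $\KL(Q_*(y,\cdot)\|H)$ plus the mutual
information between a sample and its mixture label. The latter is at most
$\log2$.
\end{proof}

Above the critical point, the limiting denoiser ignores its input with
probability $1-q$ and draws a fresh example, however small the noise. It must
therefore contain an unconditional model of the data. The MNIST experiment of
\citet{bengio} trains on five successive corrupted points, which makes $\xi$
uniform on $\{0,\dots,4\}$. In that case $q^3+2q^2+3q=1$, and the ideal denoiser
would ignore its input about $72\%$ of the time.

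\section{Excluding Spurious Modes with Longer Walks}

With an exact learner, the ordinary DAE has no spurious modes to remove, so the
benefit of walkback has to be sought in its response to errors. Call $Q'$ a
\emph{$(\Lambda,\delta)$-fit} to $Q$, where $\Lambda\ge1$, if
\[
 Q'(y,\cdot)\ge\Lambda^{-1}\Phi(Q)(y,\cdot)\ \text{ for a.e.\ }y
 \qquad\text{and}\qquad\mathcal E(Q'\mid Q)\le2\delta^2.
\]
The first condition is uniform but coarse. It lets the denoiser place a fraction
$1-1/\Lambda$ of its mass anywhere, including off the support of the data. The
second asks for accuracy only on average over the training pairs. A learner of
this quality that has stopped changing is a $(\Lambda,\delta)$-fit to itself.

\begin{theorem}\label{robust}
Let the walk be geometric.

(a) Assume \eqref{O} and $m>\Lambda$. If $Q$ is a $(\Lambda,\delta)$-fit to
itself, then for every starting point $x$ and every $t$,
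\[
 \|T^t(x,\cdot)-P\|\le\Big(1-\frac1\Lambda+\frac1m\Big)^t+\frac\delta{1-\Lambda/m}.
\]

(b) Assume \eqref{O} and $m>\Lambda^2$. If each $Q_{n+1}$ is a
$(\Lambda,\delta)$-fit to $Q_n$, then whether or not the sequence converges, the
stationary distributions $\pi_n$ of the chains $T_n$ satisfy
\[
 \limsup_n\|\pi_n-P\|\le\frac{\Lambda(m+1)\,\delta}{(1-\Lambda^2/m)^2},
 \qquad\text{and}\qquad
 \limsup_n\Delta(T_n)\le1-\frac1\Lambda+\frac1m.
\]

(c) Assume $\Lambda>1$ and $0\le m<\Lambda$. For all $\delta,\varepsilon>0$
there are a uniform distribution $P$ on a finite set, a strictly positive
corruption $C$, and a denoiser that is a $(\Lambda,\delta)$-fit to itself, such
that $\|\pi-P\|\ge1-\varepsilon$.
\end{theorem}
\begin{proof}
(a) Let $\kappa$ be the largest number with $T\ge\kappa\Pi$. By
Lemma~\ref{basic}(b), $\kappa\ge c^2/\Lambda>0$. Lemma~\ref{regen} gives
$T\ge(\theta/\Lambda)\Pi$, so by maximality
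$\kappa\ge m\kappa/(\Lambda(1+m\kappa))$. Dividing by $\kappa$ removes all
dependence on $c$:
\[
 \kappa\ge\frac1\Lambda-\frac1m,\qquad
 \Delta(K)\le\frac1{1+m\kappa}\le\frac\Lambda m.
\]
By \eqref{back} and the bound on the loss, $\|PKT-P\|\le\delta$. Since
$\pi KT=\pi$,
\[
 \|\pi-P\|\le\|(\pi-P)KT\|+\delta\le\frac\Lambda m\|\pi-P\|+\delta.
\]
Combine this with $\|T^t(x,\cdot)-\pi\|\le(1-\kappa)^t$.

(b) Put $\kappa_1=c^2/\Lambda$, $\theta_n=m\kappa_n/(1+m\kappa_n)$ and
$\kappa_{n+1}=\theta_n/\Lambda$. As above, $T_n\ge\kappa_n\Pi$. From
$1/\kappa_{n+1}=\Lambda+(\Lambda/m)/\kappa_n$ we obtain
$\kappa_n\to1/\Lambda-1/m$ and $1-\theta_n\to\Lambda/m$. This proves the bound
on $\Delta(T_n)$. Let $b_n=\|PT_n-P\|$. Using \eqref{back}, the inequality
$P\le(m+1)\mu_n$, and Lemma~\ref{regen},
\[
 b_{n+1}\le\|Q_{n+1}-\Phi(Q_n)\|_{PC}+\|(P-\mu_n)C\Phi(Q_n)\|
 \le(m+1)\delta+m(1-\theta_n)^2b_n.
\]
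Hence $\limsup b_n\le(m+1)\delta/(1-\Lambda^2/m)$. Conclude with
$\|\pi_n-P\|\le b_n/\kappa_n$ and $1-\Lambda/m\ge1-\Lambda^2/m$.

(c) Let $\cX=\cY=\{1,\dots,L\}$, put $\lambda=1/\Lambda$, and let $G$ be the
kernel that sends $x$ to $\min(x+1,L)$. For small $\eta>0$, take
$C=(1-\eta^2)I+\eta^2\Pi$ and consider the continuous map
\[
 Q\longmapsto\lambda\Phi(Q)+(1-\lambda)\big((1-\eta)I+\eta G\big)
\]
on stochastic matrices. Write $Q=I+E$, and suppose that the off-diagonal entries
of $E$ are at most $\beta\eta$, where $\beta=1/(1-\lambda m)$. Then
$KC=I+mE+O(\eta^2)$, with constants depending on $L$, $m$ and $\Lambda$. As $P$
is uniform,
\[
 \Phi(Q)(y,x)=mE(x,y)+O(\eta^2)\qquad(x\ne y).
\]
The off-diagonal entries of the image are thus at most
$(\lambda m\beta+1-\lambda)\eta+O(\eta^2)=(\beta-\lambda)\eta+O(\eta^2)$. For
small $\eta$, the map preserves this compact convex set of matrices and has a
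fixed point $Q$ in it by Brouwer's theorem.

This denoiser satisfies $Q\ge\lambda\Phi(Q)$. Its excess loss is $O(\eta)$,
because the relative entropy in row $y$ is at most
$-\log Q(y,y)+\log\Lambda\sum_{x\ne y}\Phi(Q)(y,x)$. Off the diagonal, the fixed
point equation reads $E=\lambda mE^\top+(1-\lambda)\eta G+O(\eta^2)$, and so,
again off the diagonal,
\[
 E=\frac{(1-\lambda)\eta}{1-\lambda^2m^2}\,\big(G+\lambda mG^\top\big)+O(\eta^2).
\]
Thus $(T-I)/\eta$ converges to a positive multiple of the generator of a
birth-and-death chain with upward rate $1$ and downward rate $\lambda m<1$. As
$\eta\to0$, $\pi$ converges to the unique stationary distribution of that chain.
It is proportional to $(\lambda m)^{L-x}$, and is the point mass at $L$ if
$m=0$. Its distance to the uniform distribution tends to $1$ as $L\to\infty$.
Choose $L$ large and then $\eta$ small.
\end{proof}

For example, take $p=4/5$ and $\Lambda=2$. From any starting point, the chain is
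within $(3/4)^t+2\delta$ of the data distribution after $t$ steps. All regions
that contain no data have total stationary probability at most $2\delta$,
however far apart the true modes may be. For $p\le1/2$, part (c) rules out a
guarantee of this kind for every $\Lambda>1$.

The uniform condition in the definition of a fit is a real demand on capacity.
The proof of (a) shows that it forces $Q(y,\cdot)\ge(1/\Lambda-1/m)P$, which a
narrow unimodal distribution cannot satisfy for complex data. Long walks turn
sufficient capacity into robustness, but they do not bypass the difficulty of
modeling $P$.

\section{The Factorized Case}

\citet{bengio} use a factorized Bernoulli reconstruction in their experiments,
and they close by suggesting that multi-modal reconstructions may be needed. For
ordinary denoising, the cost of factorization disappears as the noise tends to
zero. We determine when this remains true under walkback.

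Let $\cX=\cY=\{0,1\}^d$, let $P$ be strictly positive, and let $C$ flip each bit
independently with probability $\eta\in(0,1/2)$. A factorized denoiser is given
by the probabilities $u_i(y)$ with which it flips bit $i$ of its input $y$. Among
such denoisers, the loss is minimized by matching the one-bit marginals of
$\Phi(Q)$. A \emph{factorized fixed point} is therefore a solution of
\begin{equation}\label{ff}
 \mu C(y)\,u_i(y)=\Pr\big(\tX_\xi=y,\ X_{0,i}\ne y_i\big)\qquad\text{for all }y,i.
\end{equation}
Since $\mu C(y)\ge w_0\min P>0$, Brouwer's theorem shows that solutions exist.

\begin{theorem}\label{fact}
Let the walk be geometric.

(a) As $\eta\to0$, every factorized fixed point satisfies $\|\pi-P\|=O(\eta)$ if
$p<1/2$, and $\|\pi-P\|=O(\sqrt\eta)$ if $p=1/2$. The constants depend only on
$P$ and $p$.

(b) Let $p>1/2$ and $d=2$, and let $P(00)=P(11)=\alpha/2$ and
$P(01)=P(10)=(1-\alpha)/2$, where $\alpha\in(0,1)\setminus\{1/2\}$. For every
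$\eta$ there is a factorized fixed point that is invariant under exchanging the
bits and under complementing both. For all such fixed points, $\|\pi-P\|$ is
bounded away from zero as $\eta\to0$.
\end{theorem}
\begin{proof}
Let $B=\eta+\max_{i,y}u_i(y)$. If $y'$ is $y$ with bit $i$ flipped, put
$f(y,y')=P(y)u_i(y)$, and let $f_{\min}$ be the least of these numbers. A walk
of length $k$ has $(2k+1)d$ occasions to flip a bit, each taken with conditional
probability at most $B$. Since $\E\xi^2<\infty$, two or more flips have
probability $O(B^2)$. The probability of going from $y'$ to $y$ with exactly one
flip is $(1+O(B))P(y')[mu_i(y')+(m+1)\eta]$. Also $P(y)/\mu C(y)=1+O(B)$. Hence
\eqref{ff} gives
\begin{equation}\label{flux}
 f(y,y')=(1+O(B))\big[mf(y',y)+(m+1)\eta P(y')\big]+r,\qquad0\le r=O(B^2).
\end{equation}
In particular, when $B$ is small,
\begin{equation}\label{fmin}
 f_{\min}\ge(1-O(B))\,(mf_{\min}+\eta\min P).
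\end{equation}

(a) Put $\rho=\eta$ if $m<1$ and $\rho=\sqrt\eta$ if $m=1$. We first show that
$B=O(\rho)$. Let $h=\sum_{y,i}\mu C(y)u_i(y)$. By \eqref{ff}, this is the mean
Hamming distance from $X_0$ to $\tX_\xi$. The corruptions along the walk make
$(m+1)d\eta$ flips on average. The reconstructions make $mh$, because
$\Pr(\xi>k)=mw_k$.

The number of flips is at least the Hamming distance, and exceeds it by at least
two if some bit flips twice. Fix $y$ and $i$. Bit $i$ flips twice on each of the
disjoint events
\[
 \{\xi=k+1,\ X_{0,i}\ne y_i,\ \tX_k=y,\ X_{k+1,i}\ne y_i\},\qquad k\ge0.
\]
By \eqref{ff} and $w_{k+1}=pw_k$, their total probability is
$p\,\mu C(y)u_i(y)^2$. Taking expectations gives
\[
 2p\,\mu C(y)\,u_i(y)^2+(1-m)h\le(m+1)d\eta.
\]
Thus $B=O(\rho)$ in both cases. Inequality \eqref{fmin} then gives
$f_{\min}=\Omega(\rho)$.

Let $j(y,y')=P(y)T(y,y')$ for $y\ne y'$. This is $O(\rho^2)$ unless $y$ and $y'$
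are neighbors. For neighbors, it equals $f(y,y')+\eta P(y)+O(\rho^2)$ and is
therefore $\Omega(\rho)$. By \eqref{flux},
\[
 j(y,y')=m\,j(y',y)+\eta\big(P(y)+P(y')\big)+O(\rho^2).
\]
Exchanging $y$ and $y'$ and subtracting shows that $j(y,y')-j(y',y)=O(\rho^2)$.
Symmetrizing $j$ on the edges of the cube gives a chain $T^\circ$, reversible
with respect to $P$, with $T-T^\circ=O(\rho^2)$. Its spectral gap is
$\Omega(\rho)$, since every edge carries a flow $\Omega(\rho)$. Finally,
$(\pi-P)(I-T^\circ)=\pi(T-T^\circ)=O(\rho^2)$, so $\|\pi-P\|=O(\rho)$.

(b) An invariant factorized denoiser flips each bit with some probability $a$ at
$00$ and $11$, and with some probability $b$ at $01$ and $10$. Retraining
preserves this form, so Brouwer's theorem gives an invariant fixed point.

Suppose that $\pi\to P$ along a sequence of such fixed points with $\eta\to0$.
Pass to a subsequence along which $(a,b)$ converges. In the limit we have $C=I$,
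$T=Q$, $PT=P$ and $\mu=P$, and \eqref{ff} still holds. Put
$\phi_\pm(x)=(1-2x_1)\pm(1-2x_2)$. These are eigenfunctions of $T$, with
eigenvalues $z_+=1-2a$ and $z_-=1-2b$. By \eqref{ff},
$\E[\phi_\pm(X_0)\mid\tX_\xi]=z_\pm\phi_\pm(\tX_\xi)$. Computing
$\E[\phi_\pm(X_0)\phi_\pm(\tX_\xi)]$ by conditioning on either end of the walk
gives $z_\pm=g(z_\pm)$. Thus $z_\pm\in\{1,q\}$, that is,
$a,b\in\{0,(1-q)/2\}$.

Stationarity of $P$ requires $\alpha a(1-a)=(1-\alpha)b(1-b)$. Since
$\alpha\ne1/2$, this forces $a=b=0$. Hence $B\to0$ along the subsequence. As
$m>1$, inequality \eqref{fmin} eventually gives $f_{\min}>f_{\min}$, a
contradiction.
\end{proof}

Two correlated bits are thus enough to defeat supercritical walkback with a
factorized output. Long walks drive the denoiser to make large moves even when
the noise is negligible, and independent large moves distort the correlation. By
contrast, at $p=1/2$ the factorized chain flips bits at a rate of order
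$\sqrt\eta$ instead of $\eta$, and its bias still vanishes.

\section{Conclusion and Future Work}

We have shown that walkback retraining converges from any initialization to the
ordinary denoising chain run for the size of a Galton--Watson tree. The
extinction threshold of the tree governs both the benefits and the costs of the
method. The default $p=1/2$ is the only value at which the relaxation time can
improve by an unbounded factor while the denoiser remains local. Longer walks
make both the mixing time and the sensitivity to training error independent of
the data, but they require a denoiser that can represent the whole distribution.

Our convergence results concern complete or approximate retraining in each
round, and do not cover the gradient dynamics of a particular network. Two
further questions remain within this setting. For supercritical walks that are
not geometric, we have identified the fixed point and followed training from an
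ordinary DAE, but have not proved convergence from an arbitrary denoiser. We
also do not know whether the condition $m>\Lambda^2$ in Theorem~\ref{robust}(b)
can be lowered to the threshold $m>\Lambda$ of part (a).

\end{document}
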